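# Optimal Approximation of Contextual Reserve Prices on a Box via a Grothendieck Inequality for Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed-integer formulation of Huchette, Lu, Esfandiari and Mirrokni for learning linear reserve prices confines the model to a box, whose radius is tuned as a hyperparameter. We ask how the difficulty of the problem depends on that radius. Let $\kappa$ be the largest factor by which a model in a centered box can overprice an impression. We show that the best approximation ratio achievable in randomized polynomial time is $(2+o(1))\ln\kappa$, unless $\mathsf{NP}=\mathsf{RP}$, with no dependence on the number of samples or features. First, we prove that the ratio $2\ln\kappa-O(\ln\ln\kappa)$ is NP-hard. Second, we give a semidefinite strengthening of their linear programming (LP) relaxation whose worst-case gap is $2\ln\kappa\pm O(1)$, with a matching rounding algorithm. The rounding rests on a new form of Grothendieck's inequality: for every correlation matrix $G$, there is a random point $\xi$ of the cube such that every linear form $w\cdot\xi$ has density at most $73/\sqrt{w^\top Gw}$. Finally, we show that the LP relaxation itself has gap $\Theta(\sqrt d+\ln\kappa)$ with $d$ features, and that ideal formulations for groups of $o(d)$ impressions cannot remove the dependence on $d$.

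## 1 Introduction

Display advertisements are often sold through second-price auctions with a reserve. The seller sees the context of an impression before the bids arrive, and can use past auctions to learn a map from contexts to reserve prices. For linear maps, Huchette, Lu, Esfandiari and Mirrokni [12] study the training problem

$$
\mathrm{OPT}:=\max_{\beta\in X}R(\beta),\qquad R(\beta):=\frac1n\sum_{i=1}^n r\big(w^i\cdot\beta;\,b_i^{(1)},b_i^{(2)}\big). \tag{1}
$$

Impression $i$ has features $w^i\in\mathbb R^d$ and top two bids $b_i^{(1)}\ge b_i^{(2)}\ge0$, and

$$
r(v;b^{(1)},b^{(2)}):=\begin{cases}\max\{v,b^{(2)}\}& v\le b^{(1)},\\ 0& v>b^{(1)}.\end{cases} \tag{2}
$$

Impressions with $b_i^{(1)}=0$ never earn anything, so we assume there are none.

To write (1) as a mixed-integer program (MIP), they need $X$ to be bounded. They show that the magnitude of the data does not determine a safe bound, so they take $X=[-T,T]^d$ and tune $T$. A larger box contains better models, but it also enlarges the constants $u_i=-l_i=T\|w^i\|_1$ that bound the prices in the formulation. This raises the question of *how much harder the problem becomes as the box grows*. We measure the box by its **reach**

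$$
\kappa:=\max\Big\{1,\ \max_i\ u_i/b_i^{(1)}\Big\},
$$

which does not depend on the units of money or of the features. After rescaling the features, we take $T=1$ throughout.

It is not clear that bounded reach helps at all. When $\kappa=1$ no auction can fail. Even then, if second bids are zero and features come in opposite pairs, (1) amounts to maximizing $\sum_i|w^i\cdot\beta|$ over the cube. This is Grothendieck's problem, for which a dimension-free guarantee already calls for semidefinite programming [1]. For $\kappa>1$ the usual rounding breaks down. It makes each price large on average, and a large average may come entirely from rare prices at which the auction fails.

### 1.1 Our Results

**Hardness (Section 2).** For every large fixed $\kappa$, it is NP-hard to approximate (1) within $2\ln\kappa-O(\ln\ln\kappa)$. This holds even when some model in the box collects almost the entire sum of the top bids.

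**New algorithm (Sections 3.1–3.3).** We add one positive semidefinite matrix, and one convex constraint per impression, to the LP relaxation of [12]. The resulting relaxation can be rounded with ratio $2\ln\kappa+O(1)$, which equals its worst-case gap up to an additive constant. The main tool is Theorem 2, which strengthens Grothendieck's inequality, up to the value of the constant, from a bound on expectations to a bound on densities. The guarantee extends to models with an unrestricted offset.

**Limits of linear relaxations (Section 3.4).** The worst-case gap of the LP relaxation is $\Theta(\sqrt d+\ln\kappa)$. Imposing the exact convex hull of every $k$ impressions still leaves a gap of $\Omega\big(\sqrt{d/(k\ln(2d/k))}\big)$ at $\kappa=1$.

### 1.2 Related Work

**Reserve price optimization.** Mohri and Muñoz Medina [15] attack contextual reserve prices through a nonconvex surrogate. The closest work to ours is [12]. It gives a MIP formulation that is ideal for one impression, rules out exact polynomial-time algorithms under the Exponential Time Hypothesis, and exhibits an LP gap of order $n$. It gives no approximation guarantee. Revenue guarantees are known given an accurate bid predictor [16] or log-concave valuations [7], while our data are arbitrary. Logarithmic guarantees from a single price, or from a random price scale, are standard in item pricing [5, 10]. We borrow the random scale. We know of no earlier bound for (1) in terms of the reach alone.

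**Grothendieck's inequality and relaxations.** Pisier [17] surveys the inequality, and Alon and Naor [1] turned it into an algorithm. Maurey [14] extended the associated factorization theorem to $L_p$ with $p<1$. Our proof uses two classical ideas: transforming the Gram matrix entrywise before rounding (Krivine [13]), and splitting a bounded function of a Gaussian into a linear part and a remainder (Rietz [20]). Blei [8] corrects such remainders recursively, whereas we choose a matrix that dominates its own remainder. For $G=I$, the uniform distribution on the cube satisfies our density bound by Ball's slicing theorem [6]. We have not found the bound for general $G$ in the literature. Ideal formulations for single neurons are developed in [2], and a dimension-dependent separation of linear from semidefinite relaxations of ReLU networks appears in [18].

**Hardness.** We use the linear encoding of Label Cover due to Arora, Babai, Stern and Sweedyk [3]. Equations that are hard to satisfy even approximately were constructed for halfspace learning in [9, 11]. Our Lemma 2 is a variant of those results. We prove it in full because the leading constant $2$ depends on the size of its coefficients.

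## 2 Hardness

Our reduction starts from the following problem.

**Definition 1 (Label Cover).** An instance consists of a bipartite graph, an alphabet $[q]$, and a map $\pi_e:[q]\to[q]$ for each edge $e=(u,v)$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$.

By the PCP theorem and parallel repetition [4, 19], there is an absolute constant $c_0$ with the following property. For every $\eta\in(0,1/2]$ there is $q\le\eta^{-c_0}$ such that it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.

Write $\mathrm{UB}:=\frac1n\sum_i b_i^{(1)}$. A model with *offset* $\beta_0$ posts the prices $\beta_0+w^i\cdot\beta$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every sufficiently large fixed $\kappa$, it is NP-hard to distinguish the following cases on instances of reach at most $\kappa$.*

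- *Some $\beta\in X$, with no offset, earns at least $(1-2/\ln^2\kappa)\,\mathrm{UB}$.*
- *Every $\beta\in X$, with every offset $\beta_0\in\mathbb R$, earns at most $\mathrm{UB}/(2\ln\kappa-C\ln\ln\kappa)$.*

*In particular, approximating (1) within $2\ln\kappa-O(\ln\ln\kappa)$ is NP-hard, with or without an offset.*

In the second case, the prices of any model behave like noise. Half of them are negative, and the rest are spread over a logarithmic range of length about $\ln\kappa$. All proofs appear in Appendix A.

## 3 New formulations

The formulation of [12] maximizes $\frac1n\sum_i y_i$ over $\beta\in X$, with $v_i=w^i\cdot\beta$. Dropping the index $i$, each impression has the constraints

$$
\begin{gathered}
b^{(2)}(z_1+z_2)\le y\le b^{(2)}z_1+b^{(1)}z_2,\\
v-uz_3\le y\le v+(b^{(2)}-l)z_1-b^{(1)}z_3,\\
l\le v\le u,\qquad z_1+z_2+z_3=1,\qquad z\ge0.
\end{gathered}\tag{3}
$$

With integral $z$ this is exact. The three coordinates of $z$ select a reserve below, between, or above the two bids. Without integrality it is the relaxation $\mathrm{LP}$. We use the same name for a relaxation and its optimal value.

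A *correlation matrix* is a positive semidefinite matrix $G$ with unit diagonal. Write $\|w\|_G:=\sqrt{w^\top Gw}$. We obtain the relaxation $\mathrm{SDP}$ from $\mathrm{LP}$ by adding a variable $d\times d$ correlation matrix $G$ and the constraints

$$
y_i\le b_i^{(2)}z_{i,1}+\|w^i\|_G\qquad\text{for all } i. \tag{4}
$$

The right side is concave in $G$, and (4) can be written with a $2\times2$ semidefinite block. For $\lambda\ge1$, define

$$
V_\lambda(G):=\frac1n\sum_{i=1}^n\min\big\{b_i^{(1)},\ \lambda\|w^i\|_G\big\}.
$$

**Proposition 1.** *We have $\mathrm{OPT}\le\mathrm{SDP}\le\mathrm{LP}$. Every feasible point of $\mathrm{SDP}$ has objective value at most $R(0)+V_1(G)$.*

### 3.1 A Grothendieck inequality for densities

A Gaussian vector with covariance $G$ would give each impression a price of order $\|w^i\|_G$, but it does not lie in the box. Taking signs, as in hyperplane rounding, does not repair this. Suppose that $G_{12}=\cos\theta$ for a small $\theta$, and take $w=(1,-1)/\theta$ with bids $(1,0)$. Then $\|w\|_G\approx1$, but the rounded price is nonzero only with probability $\theta/\pi$. The loss is of order $\kappa$.

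We instead pass to the matrix

$$
K_{jk}:=1-\sqrt{1-G_{jk}}. \tag{5}
$$

It solves $K\circ K=2K-G$, where $\circ$ is the entrywise product. As a result, $K$ controls all of its own entrywise powers. Applying the sine to each coordinate of a Gaussian vector with covariance $\tau K$, for small $\tau$, then barely disturbs any linear form.

**Lemma 1.** *The matrix $K$ is a correlation matrix and $K\succeq G/2$. Let $\tau>0$ and $g\sim\mathcal N(0,\tau K)$. For every $w$ with $\|w\|_K>0$,*

$$
w\cdot\sin g=e^{-\tau/2}\sqrt\tau\,\|w\|_K\,(Z+H),
$$

*where $Z$ is standard normal and $\mathbb E H^2\le\frac{\sinh 2\tau}{2\tau}-1$.*

Now take $g^0,g^1,\ldots\sim\mathcal N(0,K/16)$ and scalars $\theta_0,\theta_1,\ldots$ uniform on $[-1,1]$, all independent. Set

$$
\xi:=\frac14\sum_{m\ge0}\Big(\frac34\Big)^m\theta_m\sin g^m. \tag{6}
$$

**Theorem 2.** *For every correlation matrix $G$, the random vector $\xi$ lies in $[-1,1]^d$. For every $w$ with $\|w\|_K>0$, we have $\mathbb E(w\cdot\xi)^2\le\|w\|_K^2/256$, and $w\cdot\xi$ has a density bounded by*

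$$
\frac{51}{\|w\|_K}\le\frac{73}{\|w\|_G}.
$$

Thus $|w\cdot\xi|$ stochastically dominates the uniform distribution on $[0,\|w\|_G/146]$. Taking expectations gives the following.

**Corollary 1.** *For all vectors $w^i$, all nondecreasing $f_i:[0,\infty)\to\mathbb R$, and every correlation matrix $G$,*

$$
\sup_{\beta\in[-1,1]^d}\sum_i f_i(|w^i\cdot\beta|)\ \ge\ \sum_i\int_0^1 f_i\Big(\frac{t\,\|w^i\|_G}{146}\Big)\,dt.
$$

The choice $f_i(x)=x$ is Grothendieck's inequality, with constant $292$. The corollary also allows each term its own cap or threshold, as auctions require.

### 3.2 The tightness of the relaxation

Given a solution of $\mathrm{SDP}$, the algorithm has three steps.

1. Form $K$ from $G$ by (5).
2. Draw $\xi$ from (6), and draw $\xi'=\sin g$ with $g\sim\mathcal N(0,K/4)$.
3. Return the model $\hat\beta$ of highest revenue among all $t\xi$ and $t\xi'$ with $t\in[-1,1]$.

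On each segment, $R$ is upper semicontinuous and piecewise linear with at most $2n$ breakpoints. The last step is therefore a finite search.

**Theorem 3.** *On every instance of reach $\kappa$,*

$$
\mathrm{SDP}\le\min\{2\ln\kappa+4803,\ \ 5\ln\kappa+17\}\cdot\mathbb E R(\hat\beta).
$$

*The same guarantee can be attained in randomized polynomial time, up to an exponentially small relative error.*

The first bound matches Theorem 1, and the second is better for moderate $\kappa$. We have not optimized the additive constants. Apart from its additive constant, the first bound is exact.

**Proposition 2.** *For every $\kappa>1$ there is an instance with $d=1$ and reach $\kappa$ on which $\mathrm{SDP}\ge(2\ln\kappa-2)\,\mathrm{OPT}$.*

### 3.3 The feasible region

Our rounding needs the origin to lie in the interior of $X$. A box that is not centered costs only an additive term, and so does an unrestricted offset.

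**Proposition 3.** *Suppose that $[-1,1]^d\subseteq X\subseteq[-\lambda,\lambda]^d$, and let $\kappa$ be the reach of $[-1,1]^d$. Then (1) has a randomized polynomial-time approximation algorithm with ratio $2\ln\kappa+O(\lambda)$. The same holds when the model has an offset $\beta_0\in\mathbb R$.*

### 3.4 The linear programming relaxation

A natural alternative to (4) is to convexify several impressions together. For a set $S$ of impressions, let $P_S$ be the convex hull of all points $(\beta,(v_i,y_i,z_i)_{i\in S})$ feasible for the MIP restricted to $S$. Let $\mathrm{LP}_k$ impose membership in $P_S$ for every $S$ with $|S|\le k$. Then $\mathrm{LP}\ge\mathrm{LP}_1\ge\dots\ge\mathrm{LP}_n=\mathrm{OPT}$.

**Proposition 4.**

*(i) Over instances with $d$ features and reach at most $\kappa$, the supremum of $\mathrm{LP}/\mathrm{OPT}$ is $\Theta(\sqrt d+\ln\kappa)$.*

*(ii) There is an absolute constant $c>0$ such that, for every power of two $d$, some instance with $d$ features, $2d$ impressions and reach $1$ satisfies*

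$$
\frac{\mathrm{LP}_k}{\mathrm{OPT}}\ge\max\Big\{\frac{\sqrt d}{k},\ c\sqrt{\frac{d}{k\ln(2d/k)}}\Big\}\qquad\text{for all }1\le k\le d.
$$

On the instances in (ii), the gap of $\mathrm{SDP}$ is at most $17$. To have bounded gap, $\mathrm{LP}_k$ must convexify a constant fraction of the data set at once.

## 4 Conclusion and Future Directions

On a centered box, the approximability of linear reserve prices is $(2+o(1))\ln\kappa$, and a semidefinite relaxation attains it. Our algorithm and our hardness result differ by an additive $O(\ln\ln\kappa)$, which we have not closed. It would also be interesting to find the best constant in Theorem 2 and to extend that theorem to marginals of higher dimension. All of our results concern the worst case. We have not tested whether the constraints (4) speed up a MIP solver on auction data.

## A Deferred Proofs

### A.1 Proof of Theorem 1

**Lemma 2.** *There is an absolute constant $c_1$ such that the following is NP-hard for every fixed integer $N\ge2$. Given a list of vectors $a\in\mathbb Z^d$ with $\|a\|_1\le N^{c_1}$, distinguish between:*

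- *(Yes) Some $x\in\{0,1\}^d$ with $x_1=1$ has $a\cdot x=0$ for at least a $1-2/N$ fraction of the list.*
- *(No) Every $x\in\mathbb R^d$ has $|a\cdot x|<|x_1|$ for at most a $3/N$ fraction of the list.*

*Proof.* Take a Label Cover instance with $\eta=N^{-5}$, so that $q\le N^{5c_0}$. The variables are $x_1$, together with one variable $x_{u,\alpha}$ for each vertex $u$ and label $\alpha$. An edge $e=(u,v)$ has $q+1$ *consistency forms*,

$$
x_1-\sum_{\gamma}x_{v,\gamma}\qquad\text{and}\qquad x_{v,\gamma}-\sum_{\alpha\in\pi_e^{-1}(\gamma)}x_{u,\alpha}\quad(\gamma\in[q]),
$$

and $2q$ *label forms*, namely the variables $x_{u,\alpha}$ and $x_{v,\gamma}$.

Generate $a$ as follows. Choose a uniformly random edge. Keep all of its consistency forms, and keep each of its label forms independently with probability $1/N$. Multiply each kept form by an independent uniform element of $\{1,\ldots,N\}$, add the results, and multiply by $8q^2$. Then

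$$
\|a\|_1\le8q^2N(5q+1)\le N^{c_1}
$$

for a suitable $c_1$. Since $N$ and $q$ are fixed, this distribution is uniform on a list, with repetitions, whose length is linear in the number of edges.

Suppose that some labeling satisfies every edge. Let $x$ be its indicator vector, with $x_1=1$. All consistency forms vanish, and each edge has exactly two nonzero label forms. Hence $a\cdot x=0$ with probability at least $1-2/N$.

Suppose instead that no labeling satisfies more than an $\eta$ fraction of the edges, and fix $x$. The case $x_1=0$ is trivial, so scale to $x_1=1$. Put $\mu=1/(4q^2)$. Call a label *heavy* if its variable has absolute value at least $\mu$. Call an edge *tame* if all its consistency forms have absolute value below $\mu$ and each endpoint has at most $N^2$ heavy labels.

On a tame edge, the first consistency form gives a label $\gamma$ with $|x_{v,\gamma}|>3/(4q)$. The form indexed by $\gamma$ then gives $\alpha\in\pi_e^{-1}(\gamma)$ with $|x_{u,\alpha}|>1/(2q^2)$. Both labels are heavy. Giving each vertex a uniformly random heavy label, when it has one, therefore satisfies each tame edge with probability at least $N^{-4}$. It follows that at most an $N^4\eta=1/N$ fraction of the edges are tame.

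On any other edge, some kept form has absolute value at least $\mu$, except with probability $(1-1/N)^{N^2}\le1/N$. Condition on the set of kept forms and on all multipliers except the one for this form. Then $a\cdot x$ takes $N$ equally likely values spaced at least $8q^2\mu=2$ apart, and at most one of them lies in $(-1,1)$. Altogether, $\Pr[|a\cdot x|<1]\le3/N$. ∎

*Proof of Theorem 1.* Set

$$
N=\lceil\ln^2\kappa\rceil,\qquad Q=N^{c_1},\qquad\rho=1+\frac1N,\qquad J=\Big\lfloor N\ln\frac{\kappa}{2NQ}\Big\rfloor.
$$

Then $\Lambda:=J/N$ satisfies $\ln\kappa-O(\ln\ln\kappa)\le\Lambda\le\ln\kappa$.

**The base instance.** For each $a$ in the list of Lemma 2 and each $j\in\{0,\ldots,J-1\}$, create two impressions with bids $(1,0)$ and features

$$
e_1\pm N\rho^ja.
$$

Since $\rho^J\le e^{J/N}$, these vectors have $\ell_1$ norm at most $1+\kappa/2\le\kappa$. Let $R_0(o,x)$ be the average revenue on this instance of the model $x$ with offset $o$. In the Yes case, the vector $x$ of Lemma 2 gives $R_0(0,x)\ge1-2/N$.

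In the No case, fix $x$ and consider any $a$ with $|a\cdot x|\ge|x_1|$. Its prices are $x_1\pm p_j$, where $p_j=N\rho^j|a\cdot x|\ge N|x_1|$. The price $x_1-p_j$ is nonpositive and earns nothing. The price $x_1+p_j$ is at most $\rho p_j$, and it sells only if $p_j\le N/(N-1)$. Summing a geometric series, the $2J$ impressions of $a$ earn in total at most

$$
\rho\cdot\frac N{N-1}\cdot\frac1{1-1/\rho}=\frac{(N+1)^2}{N-1}\le N+4,
$$

where we used $N\ge5$. The remaining vectors $a$ form at most a $3/N$ fraction of the list. Thus, for every $x$,

$$
R_0(0,x)\le\delta:=\frac3N+\frac{N+4}{2J}.
$$

**Disabling the offset.** Let $B=\lceil N(\kappa+1)\rceil$. For each $k\in\{1,\ldots,N\}$, the final instance contains $B^{N-k}$ copies of the base instance with all features and bids multiplied by $B^k$. This preserves the reach and multiplies the size by a constant. The revenue of $(\beta_0,\beta)$, divided by $\mathrm{UB}$, equals

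$$
\frac1N\sum_{k=1}^NR_0(\beta_0/B^k,\beta). \tag{7}
$$

The Yes case follows by taking $\beta_0=0$.

For the No case, let $\beta\in X$. If $|o|>\kappa+1$, every price in the base instance is negative or exceeds $1$, so $R_0(o,\beta)=0$. If $|o|\le1/N$, then

$$
r(o+v;1,0)\le\frac1N+\rho\,r(v/\rho;1,0)\qquad\text{for all }v,
$$

because $o+v\le1$ implies $v/\rho\le1$. In that case $R_0(o,\beta)\le1/N+\rho\delta$. By the choice of $B$, at most one $k$ has $1/N<|\beta_0|/B^k\le\kappa+1$. Hence (7) is at most

$$
\frac2N+\rho\delta=\frac1{2\Lambda}+O\Big(\frac1N\Big)\le\frac1{2\Lambda-O(1)},
$$

where the last step uses $N\ge\Lambda^2$. ∎

### A.2 Proof of Proposition 1

Given a feasible point of the MIP, take $G=\beta\beta^\top+\operatorname{diag}(1-\beta_j^2)$. This is a correlation matrix, and

$$
y_i-b_i^{(2)}z_{i,1}=v_iz_{i,2}\le|w^i\cdot\beta|\le\|w^i\|_G.
$$

Hence $\mathrm{OPT}\le\mathrm{SDP}$. The inequality $\mathrm{SDP}\le\mathrm{LP}$ holds by construction.

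At any feasible point of $\mathrm{SDP}$, (3) and (4) give $y_i-b_i^{(2)}z_{i,1}\le\min\{b_i^{(1)},\|w^i\|_G\}$. The last claim follows because $z_{i,1}\le1$ and $R(0)=\frac1n\sum_ib_i^{(2)}$. ∎

### A.3 Proof of Lemma 1

The Taylor series of $1-\sqrt{1-t}$ converges absolutely on $[-1,1]$, has nonnegative coefficients, and begins with $t/2$. Entrywise products of positive semidefinite matrices are positive semidefinite by Schur's theorem. Hence $K\succeq G/2$, and clearly $K_{jj}=1$.

The identity $(1-K_{jk})^2=1-G_{jk}$ says that $2K-K\circ K=G$. Writing $K^{\circ m}$ for the entrywise power, we obtain

$$
2K^{\circ m}-K^{\circ(m+1)}=K^{\circ(m-1)}\circ G\succeq0\qquad(m\ge1).
$$

By induction, $K^{\circ m}\preceq2^{m-1}K$.

The Gaussian characteristic function and Gaussian integration by parts give, respectively,

$$
\mathbb E[\sin g_j\sin g_k]=e^{-\tau}\sinh(\tau K_{jk}),\qquad\mathbb E[g_k\sin g_j]=e^{-\tau/2}\,\tau K_{jk}.
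$$

The vector $h:=e^{\tau/2}\sin g-g$ therefore satisfies $\mathbb E[h_jh_k]=\sinh(\tau K_{jk})-\tau K_{jk}$. Consequently,

$$
\mathbb E[hh^\top]=\sum_{m=3,5,\ldots}\frac{\tau^m}{m!}K^{\circ m}\preceq\sum_{m=3,5,\ldots}\frac{\tau^m2^{m-1}}{m!}K=\Big(\frac{\sinh2\tau}{2\tau}-1\Big)\tau K.
$$

Take $Z=w\cdot g/(\sqrt\tau\|w\|_K)$ and $H=w\cdot h/(\sqrt\tau\|w\|_K)$. ∎

### A.4 Proof of Theorem 2

The weights $a_m=\frac14(3/4)^m$ sum to $1$, so $\xi\in[-1,1]^d$. Put $s=\|w\|_K$ and $Y_m=w\cdot\sin g^m$, so that $w\cdot\xi=\sum_ma_m\theta_mY_m$. Lemma 1 with $\tau=1/16$ gives $\mathbb EH^2<0.003$.

**Second moment.** We have $\mathbb EY_m^2\le\frac{s^2}{16}(1+\sqrt{0.003})^2\le s^2/14$. Since $\sum_ma_m^2=1/7$ and the $\theta_m$ are independent and centered,

$$
\mathbb E(w\cdot\xi)^2\le\frac17\cdot\frac13\cdot\frac{s^2}{14}\le\frac{s^2}{256}.
$$

**Density.** We have $\Pr[|Z|<1/2]<0.4$, and Markov's inequality gives $\Pr[|H|>1/4]<0.05$. So with probability at least $1/2$,

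$$
|Y_m|\ge e^{-1/32}s/16\ge s/17.
$$

Let $M$ be the first index $m$ with $|Y_m|\ge s/17$. It is geometric with success probability $p\ge1/2$, so

$$
\mathbb E(4/3)^M=\frac{3p}{4p-1}\le\frac32.
$$

Condition on all the $g^m$, which determine $M$, and on every $\theta_m$ with $m\ne M$. Then $w\cdot\xi$ is uniform on an interval of length $2a_M|Y_M|\ge(3/4)^Ms/34$. For every Borel set $E\subseteq\mathbb R$ of Lebesgue measure $|E|$, it follows that

$$
\Pr[w\cdot\xi\in E]\le\frac{34|E|}{s}\,\mathbb E(4/3)^M\le\frac{51|E|}{s}.
$$

Finally, $\|w\|_G\le\sqrt2\,s$ and $51\sqrt2<73$. ∎

### A.5 Proof of Theorem 3

For $x\in[-1,1]^d$, let $R^*(x):=\max_{|t|\le1}R(tx)$. Note that $R^*(x)\ge R(0)$. Write $b_i=b_i^{(1)}$ and $S_i=|w^i\cdot x|$, so that $S_i\le\kappa b_i$.

Lowering a second bid to zero cannot increase revenue. For every finite measure $\nu$ on $[0,1]$, with total mass $|\nu|$, we therefore have

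$$
2|\nu|\,R^*(x)\ge\int\big(R(tx)+R(-tx)\big)\,d\nu(t)\ge\frac1n\sum_i\int r(tS_i;b_i,0)\,d\nu(t). \tag{8}
$$

Let $\nu_0$ consist of a unit atom at $1/\kappa$ and the density $1/t$ on $[1/\kappa,1]$. Its mass is $1+\ln\kappa$. For $0<S\le\kappa b$,

$$
\int r(tS;b,0)\,d\nu_0(t)=\frac S\kappa+\int_{1/\kappa}^{\min\{1,b/S\}}S\,dt=\min\{b,S\}, \tag{9}
$$

and both ends of (9) vanish at $S=0$.

**Lemma 3.** *For every correlation matrix $G$ and every $\lambda\ge1$,*

$$
R(0)+V_\lambda(G)\le(2\ln\kappa+3+4800\lambda)\,\mathbb ER^*(\xi).
$$

*Proof.* Let $A=2400\lambda$, and let $\nu$ be $\nu_0$ plus $A$ times Lebesgue measure on $[0,1]$. By (9),

$$
\int r(tS;b,0)\,d\nu(t)=\psi_b(S):=\min\{b,S\}+\frac A2\min\Big\{S,\frac{b^2}S\Big\}.
$$

Fix an impression with features $w$ and top bid $b$, and put $S=|w\cdot\xi|$ and $s=\|w\|_K$. We claim that

$$
\mathbb E\psi_b(S)\ge\min\{b,\lambda\|w\|_G\}. \tag{10}
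$$

If $s=0$, then $\|w\|_G=0$ and the claim is trivial. Otherwise, Theorem 2 gives $\Pr[S<t]\le102t/s$, so

$$
\mathbb E\min\{b,S\}=b-\int_0^b\Pr[S<t]\,dt\ge\max\Big\{0,\ b-\frac{51b^2}s\Big\}. \tag{11}
$$

Theorem 2 also gives $\Pr[S<s/408]\le1/4$ and $\Pr[S>s/8]\le1/4$. Hence

$$
\frac A2\,\mathbb E\min\Big\{S,\frac{b^2}S\Big\}\ge\frac A4\min\Big\{\frac s{408},\frac{8b^2}s\Big\}\ge\min\Big\{\lambda\|w\|_G,\ \frac{51b^2}s\Big\}, \tag{12}
$$

where we used $600/408>\sqrt2$ and $\sqrt2\,s\ge\|w\|_G$.

If the last minimum in (12) is its first entry, then (12) alone gives (10). If it is the second entry, then the sum of (11) and (12) is at least $b$. This proves (10).

Taking expectations in (8) yields $V_\lambda(G)\le2(1+\ln\kappa+A)\,\mathbb ER^*(\xi)$. Adding $R(0)\le\mathbb ER^*(\xi)$ completes the proof. ∎

*Proof of Theorem 3.* The first bound follows from Proposition 1 and Lemma 3 with $\lambda=1$.

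For the second bound, let $\nu$ be $\nu_0$ plus an atom of mass $2.25$ at $1$. Then $|\nu|=3.25+\ln\kappa$, and (9) gives

$$
\int r(tS;b,0)\,d\nu(t)\ge\min\{b,3.25S\}.
$$

Apply Lemma 1 with $\tau=1/4$ to $S=|w\cdot\xi'|$. Since $3.25\,e^{-1/8}/(2\sqrt2)>1$, we have $3.25S\ge\|w\|_G\,|Z+H|$. Moreover, $\mathbb E|H|\le\sqrt{2\sinh(1/2)-1}<0.21$, and

$$
\mathbb E\min\{1,|Z|\}=\sqrt{2/\pi}\,(1-e^{-1/2})+\Pr[|Z|>1]>0.63.
$$

It follows that

$$
\mathbb E\min\{b,3.25S\}\ge\min\{b,\|w\|_G\}\cdot\mathbb E\min\{1,|Z+H|\}\ge0.42\min\{b,\|w\|_G\}.
$$

By (8),

$$
R(0)+V_1(G)\le\Big(1+\frac{2(3.25+\ln\kappa)}{0.42}\Big)\mathbb ER^*(\xi')\le(5\ln\kappa+17)\,\mathbb ER^*(\xi').
$$

**Finite precision.** By Proposition 1, it suffices to round a correlation matrix that nearly maximizes the concave function $V_1$. The ellipsoid method finds one, to exponentially small additive error, in polynomial time.

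Although $R$ is discontinuous, (8) holds at every point of the cube. The lower bounds $\psi_b(S)$ and $\min\{b,3.25S\}$ are Lipschitz in $S$, with constants $1+A/2$ and $3.25$. We may therefore truncate (6) after polynomially many terms, replace $\xi$ and $\xi'$ by exponentially accurate rational approximations in the cube, and perform the line search exactly. The expected additive loss is exponentially small.

Finally, $\mathrm{OPT}$ is at least $R(0)$ and at least $\min\{b_i,|w^i_j|\}/n$ for all $i,j$. So it is either zero or at least exponentially small in the input length, and the additive loss can be made relative. ∎

### A.6 Proof of Proposition 2

For an integer $J\ge1$, let $\rho=\kappa^{1/J}$. Take the $2(J+1)$ impressions with scalar features $\pm\rho^j$, for $0\le j\le J$, and bids $(1,0)$.

For any $\beta$, impressions of only one sign earn revenue. Their accepted prices form a geometric sequence bounded by $1$. Hence

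$$
\mathrm{OPT}\le\frac1{2(J+1)(1-1/\rho)}\longrightarrow\frac1{2\ln\kappa}\qquad\text{as }J\to\infty.
$$

For the relaxation, set $\beta=0$ and $G=1$. Give an impression with $u=\rho^j$ the values $z=(1,u,0)/(1+u)$ and $y=u/(1+u)$. These satisfy (3) and (4), and the objective value converges to

$$
\frac1{\ln\kappa}\int_1^\kappa\frac{du}{1+u}=\frac{\ln((\kappa+1)/2)}{\ln\kappa}.
$$

The resulting lower bound on the gap tends to $2\ln((\kappa+1)/2)>2\ln\kappa-2$, so a large $J$ suffices. ∎

### A.7 Proof of Proposition 3

Choose $G$ to maximize $V_\lambda$, and round it as in Lemma 3. The output lies in $[-1,1]^d\subseteq X$. For any $\beta\in X$, applying the construction of A.2 to $\beta/\lambda$ shows that

$$
\frac1n\sum_i\min\{b_i^{(1)},|w^i\cdot\beta|\}\le V_\lambda(G).
$$

Since $r(v)\le b^{(2)}+\min\{b^{(1)},|v|\}$, we get $\mathrm{OPT}\le R(0)+V_\lambda(G)$. Lemma 3 gives the first claim.

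With an offset, put $p=\max\{\beta_0,0\}$. We claim that each impression satisfies

$$
r(\beta_0+v)\le2\,r(p/2)+\min\{b^{(1)},|v|\}.
$$

We may assume $\beta_0+v\le b^{(1)}$, since otherwise the left side is zero. There are two cases.

- If $b^{(1)}\ge p/2$, then $2r(p/2)\ge\max\{b^{(2)},p\}$ and $\beta_0+v\le p+\min\{b^{(1)},|v|\}$. The claim follows.
- If $b^{(1)}<p/2$, then $\beta_0=p$ and $v\le b^{(1)}-p<-b^{(1)}$. The minimum equals $b^{(1)}$, which bounds the left side.

The optimum is thus at most $V_\lambda(G)$ plus twice the revenue of the best constant price. That price is a feasible model, and it is found by trying each top bid. Returning the better of it and the rounded model adds at most $2$ to the ratio in Lemma 3. Finite precision is handled as in A.5. ∎

### A.8 Proof of Proposition 4

**Part (ii).** Let $h^1,\ldots,h^d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Take impressions with features $\pm h^i/d$ and bids $(1,0)$. The reach is $1$. By Cauchy–Schwarz and orthogonality,

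$$
R(\beta)=\frac1{2d^2}\sum_i|h^i\cdot\beta|\le\frac{\|\beta\|_2}{2d}\le\frac1{2\sqrt d}.
$$

Spencer's theorem [21] provides an absolute constant $C_S$, which we may take to be at least $2$, such that any $k\le d$ vectors in $[-1,1]^d$ have a signed sum of $\ell_\infty$ norm at most $C_S\sqrt{k\ln(2d/k)}$. Put

$$
D=\min\big\{k,\ C_S\sqrt{k\ln(2d/k)}\big\}\ge1.
$$

We show that the point with $\beta=0$ and with

$$
v_i=0,\qquad y_i=\frac1{2D},\qquad z_i=\Big(\frac12,\frac12,0\Big)\qquad\text{for every impression }i
$$

is feasible for $\mathrm{LP}_k$.

Let $|S|\le k$, and let $I$ be a set of $k$ row indices containing those used by $S$. Choose signs $\varepsilon_i$ such that $\beta^I=D^{-1}\sum_{i\in I}\varepsilon_ih^i$ lies in $X$. By orthogonality, $\beta^I$ gives every impression in $S$ the price $\pm1/D$. One of the models $\pm\beta^I$ thus gives that impression the values $(v,y,z)=(1/D,\,1/D,\,(0,1,0))$, and the other gives it $(-1/D,\,0,\,(1,0,0))$. The midpoint of these two MIP solutions is the proposed point restricted to $S$.

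Hence $\mathrm{LP}_k\ge1/(2D)$, and $\mathrm{LP}_k/\mathrm{OPT}\ge\sqrt d/D$.

**Part (i).** The constraints (3) imply

$$
y_i-b_i^{(2)}z_{i,1}\le\min\{b_i^{(1)},2u_i\}\le\min\{b_i^{(1)},\ 2\sqrt d\,\|w^i\|_2\}.
$$

Thus $\mathrm{LP}\le R(0)+V_{2\sqrt d}(G)$ with $G$ the identity matrix. Lemma 3 bounds this by $(2\ln\kappa+3+9600\sqrt d)\,\mathrm{OPT}$.

For the lower bound, pad instances with zero features. Part (ii), with $k=1$ and the largest power of two not exceeding $d$, gives a gap of at least $\sqrt{d/2}$. Propositions 1 and 2 give a gap of at least $2\ln\kappa-2$. The larger of the two is $\Omega(\sqrt d+\ln\kappa)$. ∎
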